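\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}

\title{Large Scale Mediation Analysis When Every Pathway\\ May Be Confounded}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Genome-wide mediation studies screen $m$ exposure--mediator--outcome triplets in $n$ subjects. Existing screens, including the local false discovery rate method MLFDR of Roy and Zhang, require mediator--outcome confounding to be absent, measured, or shared by many variables. We ask whether the empirical Bayes prior behind MLFDR can replace this requirement. We give each triplet its own hidden confounder and direct effect, so that no individual mediation effect is identified, and assume that nonzero exposure effects are independent of the other coefficients. We construct a step-up procedure with a finite-sample false discovery rate bound for the causal null, and prove a matching limit on the discoveries of every valid procedure. When the data happen to be unconfounded, protection against confounding costs nothing asymptotically if $m/n^2\to\infty$. If $m=O(n^2)$, no valid procedure can reliably reject a positive fraction of the hypotheses. For general priors we find the optimal fraction explicitly; it changes only at $m\asymp n^2,n^4,n^6,\ldots$. If the mediator's effect is also independent of the confounding and the direct effect, there is a single threshold, at $m\asymp n$.
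\end{abstract}

\section{Introduction}
Mediation analysis is used in genomics to ask whether an exposure, such as a risk variant, changes the expression of a gene by way of DNA methylation. The exposure may be as good as randomized, but the mediator is not. A local regulatory event can move both a CpG site and the neighboring gene while leaving the rest of the genome untouched. Such a confounder is private to one pathway, and adjusting for shared factors does not remove it. This article studies whether true mediators can be found, with control of the false discovery rate (FDR), when every pathway may have a confounder of this kind.

Since \citet{BK}, mediation has been assessed through the product $\alpha\beta$ of an exposure--mediator coefficient and a mediator--outcome coefficient. Its regression estimate has a causal meaning when the errors of the two equations are uncorrelated, and that correlation is usually treated as a sensitivity parameter \citep{IKY}. Large-scale methods concentrate on the composite form of the null $\alpha\beta=0$ and take the two regression tests as valid \citep{Dai,Liu,LL}. Methods that allow hidden variables rely on latent structure common to several variables \citep{LS,YQ,SCW}.

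The MLFDR method of \citet{RZ} applies the step-up rule of \citet{SC} to a local FDR for the composite null. Two features of their model suggest another route. Each mediator has its own outcome, so there are $m$ total effects. Also, the coefficients come from a prior under which a nonzero $\alpha_i$ is independent of $\beta_i$. MLFDR uses the prior to gain power and does not use the total effects. We ask whether the two together can replace the assumption of no confounding, and how many triplets this takes. Our contributions are the following.
\begin{enumerate}
\item We give a step-up procedure with a finite-sample FDR bound under triplet-specific confounding. The prior is nonparametric, the error variances are unknown and heterogeneous, and the confounding may depend arbitrarily on the mediator's effect and the direct effect.
\item We show that, in the unconfounded model, the discoveries of the MLFDR oracle can be retained with this protection if and only if $m/n^2\to\infty$.
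\item For general priors, we determine the best attainable fraction of discoveries whenever $n^{2k}\ll m=O(n^{2k+2})$. Our procedure attains it.
\item We show that a further independence assumption lowers the threshold to $m\asymp n$. We also treat composite alternatives and large direct effects.
\end{enumerate}

Section~\ref{overview} describes the model and the answer. Section~\ref{studies} evaluates the answer in three settings, and Section~\ref{ext} presents extensions. Section~\ref{methods} defines the procedure and Section~\ref{theory} states the theorems. All proofs are in the Supplementary Materials.

Finally, we relate this work to its closest predecessors. Independence between an instrument's strength and its direct effect is the basis of \citet{Kol} and \citet{Bow}. \citet{Fu} uses this idea to estimate a common or average mediator effect across studies, and \citet{Yao} use a related idea for mediated heritability. Recovering the moments of a random slope by polynomial regression is due to \citet{BH}, and \citet{HHM} study identification of coefficient distributions in triangular models. These works concern averages or distributions. To our knowledge, FDR-controlled selection of individual pathways in this setting, and the number of pathways it requires, have not been studied. We borrow three tools: optimization over a confidence set of priors \citep{IW}, the extremal property of the Christoffel function \citep{Akh}, and moment-matching bounds for Gaussian mixtures \citep{WY}.

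\section{Method Overview}\label{overview}
For $i=1,\ldots,m$ we observe vectors in $\mathbb R^n$ satisfying
\begin{equation}\label{sem}
\mathbf M_i=\mathbf X_i\alpha_i+\mathbf e_i,\qquad
\mathbf Y_i=\mathbf M_i\beta_i+\mathbf X_i\gamma_i+c_i\mathbf e_i+\tilde{\mathbf e}_i .
\end{equation}
The exposures are fixed, may coincide, and are scaled so that $\mathbf X_i'\mathbf X_i=n$. The errors $\mathbf e_i\sim N(0,\sigma_{i,a}^2\mathbf I)$ and $\tilde{\mathbf e}_i\sim N(0,\sigma_{i,b}^2\mathbf I)$ are all independent, with arbitrary unknown positive variances. The term $c_i\mathbf e_i$ represents the hidden confounder; \citet{RZ} have $c_i=0$. We test the causal nulls $H_{0,i}:\alpha_i\beta_i=0$ at level $q\in(0,1)$.

Like them, we place a prior on coefficients of order $n^{-1/2}$. Dropping the index $i$, put
\[
A=\frac{\sqrt n\,\alpha}{\sigma_a},\qquad
B=\frac{\sqrt n\,\beta\sigma_a}{\sigma_b},\qquad
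C=\frac{\sqrt n\,c\,\sigma_a}{\sigma_b},\qquad
\Gamma=\frac{\sqrt n\,\gamma}{\sigma_b}.
\]
With $\epsilon=n^{-1/2}$, the scaled mediation effect, confounded slope and total effect are
\[
\Delta=AB,\qquad S=B+C,\qquad T=\Gamma+\epsilon\Delta .
\]
The vectors $\Theta_i=(A_i,B_i,S_i,\Gamma_i)$ are drawn independently from an unknown prior $G$, independently of the errors. We write $G[\cdot]$ for expectation under $G$. Our identifying assumption is
\begin{equation}\label{indep}
\text{given } A\neq0,\quad A \text{ is independent of } (B,S,\Gamma).
\end{equation}

The law of a triplet depends on $\Theta$ only through $V=(A,S,T)$, so every value of $\beta_i$ fits its data equally well. Across triplets, however, $T=\Gamma+\epsilon AB$ is a regression on $A$ with random coefficients. For $A\ne0$, the conditional mean of $S^sT^j$ given $A$ is a polynomial in $A$ whose coefficient of $A^j$ is $\epsilon^jG[B^jS^s\mid A\ne0]$. Moments of order $j$ in $B$ therefore become visible when $m\gg n^j$. Our procedure estimates moments of $V$, collects the priors compatible with them, and gives each triplet its largest local FDR over those priors.

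To describe its power, let $V^0=(A,S,\Gamma)$, and let $Z$ be $V^0$ plus independent $N(0,\mathbf I_3)$ noise. Define $\lambda_0=1$ and
\begin{equation}\label{lambda}
\lambda_k(V^0)=\inf_{w\in\mathbb R^k}G\big[(1+w_1\Delta+\cdots+w_k\Delta^k)^2\mid V^0\big],
\qquad \lambda_\infty(V^0)=G(\Delta=0\mid V^0).
\end{equation}
Thus $\lambda_k$ is the Christoffel function at zero of the conditional law of $\Delta$. For $0\le k\le\infty$ and $u\in[0,1]$, set
\begin{align*}
\ell_k(z)&=\E[\lambda_k(V^0)\mid Z=z],\\
\Psi_k(u)&=\min\{\E[\psi(Z)\ell_k(Z)]:0\le\psi\le1,\ \E\psi(Z)=u\},\\
\rho_k&=\max\{u\in[0,1]:\Psi_k(u)\le qu\}.
\end{align*}
Equivalently, $\Psi_k(u)$ is the integral over $[0,u]$ of the quantile function of $\ell_k(Z)$. So $\rho_k$ is the fraction rejected by the population step-up rule based on $\ell_k$. We have $\rho_0=0$, and $\rho_\infty$ is the fraction rejected by an oracle who knows $G$. The main result is that $\rho_k$ is the best attainable fraction when $n^{2k}\ll m=O(n^{2k+2})$.

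\section{Analytical Studies}\label{studies}
By the \emph{four-group prior} we mean that of \citet{RZ}: each of two coordinates is either zero or normal, the four states have positive probabilities, and the coordinates are independent given the state. In this section $\Gamma$ is normal and independent of everything else.

\begin{enumerate}
\item \textbf{No confounding.} Let $(A,B)$ have the four-group prior and let $C=0$. Then $\ell_\infty$ is the oracle local FDR of MLFDR with unit variances. Since $\Delta=AS$ is a function of $V^0$, we have $\lambda_1=\one\{\Delta=0\}$. Hence $\rho_1=\rho_\infty$.

\item \textbf{Pure confounding.} Let $(A,C)$ have the same prior and let $B=0$. The regression statistics used by MLFDR have exactly the same law as in Setting 1, but every rejection is now false. Our procedure retains its FDR bound.

\item \textbf{Gaussian confounding.} Let $(A,B)$ be as in Setting 1, with nonzero $B$ distributed as $N(\theta,\kappa)$. Let $C\sim N(0,\tau^2)$ be independent, with $\tau>0$. Given $S$ and $A\ne0$, the law of $B$ is an atom at zero, of mass $w(S)$, plus a normal component. Expanding in the Hermite polynomials $\mathrm{He}_j$ gives, on $\{A\neq0\}$,
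\[
\lambda_k=w(S)+\frac{1-w(S)}{\sum_{j=0}^k\mathrm{He}_j(x)^2/j!},
\qquad x=\frac{\kappa S+\tau^2\theta}{\sqrt{\kappa\tau^2(\kappa+\tau^2)}} .
\]
This is strictly decreasing in $k$ for almost every $S$, so $\Psi_k(u)$ is strictly decreasing in $k$ for $u>0$. Making the second and then the first coordinate of $z$ large shows that $\inf_z\ell_1(z)=0$. Hence, if $G(\Delta=0)>q$,
\[
0=\rho_0<\rho_1<\rho_2<\cdots<\rho_\infty<1 .
\]
Every even power of $n$ is a threshold in this setting.
\end{enumerate}

\section{Extensions}\label{ext}
The three variants below are covered by Theorem~\ref{thm-ext}.

\subsection{Independent Confounding}
Assumption \eqref{indep} allows the causal effect and the confounding to cancel systematically. One may be willing to exclude this.

\medskip\noindent\textbf{(B1)} Given $A\ne0$, $B$ is independent of $(C,\Gamma)$.

\medskip\noindent Moments of first order in $B$ then determine all the others. The oracle fraction $\rho_\infty$ becomes attainable as soon as $m/n\to\infty$, for confounding of any fixed strength.

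\subsection{Composite Alternatives}
\citet{RZ} also allow several normal components with dependent labels, which can violate \eqref{indep}. It suffices to have independence within components.

\medskip\noindent\textbf{(B2)} There is a label $\xi\in\{0,\ldots,d_1\}$, with $d_1\ge1$ known. If $\xi=0$ then $A=0$. Given $\xi=l\ge1$, $A\sim N(\mu_l,\kappa_l)$ independently of $(B,S,\Gamma)$. The labels $l\geq1$ have positive probabilities, and the pairs $(\mu_l,\kappa_l)$ are distinct points of a known compact subset of $\mathbb R\times(0,\infty)$.

\medskip\noindent For unconfounded data the threshold is again $m\asymp n^2$.

\subsection{Large Direct Effects}
Direct effects of larger order can be modeled by
\begin{equation}\label{large}
\sqrt n\,\gamma/\sigma_b=\varsigma\,\Gamma+\sqrt{\varsigma^2-1}\,\zeta ,
\end{equation}
where $\zeta$ is an independent standard normal variable and $\varsigma=\varsigma_n\ge1$ is known. Every threshold then holds with $n\varsigma^2$ in place of $n$. Direct effects of order one have $\varsigma^2\asymp n$, so the thresholds $n^2$ and $n$ become $n^4$ and $n^2$.

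\section{Methods}\label{methods}
\subsection{The Causal Local FDR}
For one triplet, let $n\hat\sigma_a^2$ be the residual sum of squares of $\mathbf M$ on $\mathbf X$. Let $\hat\beta$ and $n\hat\sigma_b^2$ be the coefficient of $\mathbf M$ and the residual sum of squares in the regression of $\mathbf Y$ on $(\mathbf M,\mathbf X)$. Define
\[
z=(a,b,t)=\left(\frac{\mathbf X'\mathbf M}{\sqrt n\,\hat\sigma_a},\
\frac{\sqrt n\,\hat\beta\hat\sigma_a}{\hat\sigma_b},\
\frac{\mathbf X'\mathbf Y}{\sqrt n\,\hat\sigma_b}\right)
\]
and, for $g_1,g_2>0$,
\[
f(z,g_1,g_2\mid V)=\exp\Big\{-\tfrac12\Big[(g_1a-A)^2+(g_2b-g_1S)^2+\big(g_2t-T-\epsilon S(g_1a-A)\big)^2\Big]\Big\}.
\]
Let $p_n(z\mid V)$ be the mean of $f$ when $ng_1^2$ and $ng_2^2$ are independent $\chi^2_n$ variables. By Proposition~\ref{prop-lik} below, the local FDR under a prior $G'$ is
\[
\mathrm{lfdr}_n(z;G')=\frac{G'[\one\{\Delta=0\}\,p_n(z\mid V)]}{G'[p_n(z\mid V)]}.
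\]

\subsection{Unbiased Moment Estimates}
The information about $B$ sits in terms of order $\epsilon^j$, so the bias of plug-in moments would matter. We remove it by splitting the observations. Rotate each triplet so that $\mathbf X=(1,\ldots,1)'$, which preserves the law of the errors. To estimate
\[
\nu_{rsv}=G[A^rS^sT^v],\qquad 1\le d=r+s+v\le n/6,
\]
take $d$ disjoint blocks of $h=\lfloor n/d\rfloor$ observations. Within a block, let $\bar M$ and $\bar Y$ be the means, $R_1^2$ and $R_2^2$ the two residual sums of squares, and $\tilde\beta$ the slope. Put
\[
\hat A=\frac{\sqrt n\,\bar M}{R_1\,\E[\chi_{h-1}^{-1}]},\qquad
\hat S=\frac{\sqrt n\,\tilde\beta R_1}{R_2\,\E[\chi_{h-1}]\,\E[\chi_{h-2}^{-1}]},\qquad
\hat T=\frac{\sqrt n\,\bar Y}{R_2\,\E[\chi_{h-2}^{-1}]}.
\]
Multiply $r$ copies of $\hat A$, $s$ of $\hat S$ and $v$ of $\hat T$, each from a different block. Let $\hat\nu_{rsv}$ be the average of this product over the $m$ triplets. We abbreviate $\nu_r=\nu_{r00}$ and $\hat\nu_r=\hat\nu_{r00}$.

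\subsection{Step-Up Procedure}
Choose an integer $2\le L\le n/6$ and a number $\omega>0$, and set $\eta_d=\omega e^{d^2}/\sqrt m$. Throughout, $Q$ denotes a monomial in $(B,S,\Gamma)$. Let $\mathcal C$ be the set of priors $G'$ with all moments finite that satisfy
\begin{align}
\big|G'[A^rS^sT^v]-\hat\nu_{rsv}\big|&\le\eta_d, && 1\le d=r+s+v\le L,\label{c1}\\
\big|\hat\nu_2\,G'[A^rQ]-\hat\nu_r\,G'[A^2Q]\big|&\le\eta_d, && r\ge1,\quad d=r+\deg Q\le L.\label{c2}
\end{align}
Constraint \eqref{c2} is a linear substitute for \eqref{indep}. The procedure has three steps.
\begin{enumerate}
\item Compute $\widehat{\mathrm{lfdr}}_i=\sup_{G'\in\mathcal C}\mathrm{lfdr}_n(z_i;G')$, taken to be $1$ if $\mathcal C$ is empty.
\item Let $R$ be the largest $j$ for which the $j$ smallest of these values have average at most $q$, with $R=0$ if there is none.
\item Reject the $R$ hypotheses with the smallest values, breaking ties by index.
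\end{enumerate}
Step 1 is a linear-fractional program over measures, with finitely many constraints. As a supremum over a section of a Borel set, its value is universally measurable.

Under (B1), we keep only the members of $\mathcal C$ that satisfy \eqref{indep} and (B1). Under (B2), we replace \eqref{c2} by the requirement that $G'$ satisfy (B2).

\section{Theoretical Properties}\label{theory}
We use the following conditions on $G$.

\medskip\noindent\textbf{(A1) Independence.} Condition \eqref{indep} holds.

\noindent\textbf{(A2) Light tails.} $G[\exp(\|\Theta\|/K)]\le2$ for some $K<\infty$.

\noindent\textbf{(A3) Variation.} The support of $A$ is infinite.

\medskip
In asymptotic statements, $G$ is fixed, $n\to\infty$ and $m=m_n\to\infty$. A procedure is \emph{valid} if $\limsup\FDR\le q$ at every prior satisfying (A1)--(A3). Writing $R$ for its number of rejections, we define its \emph{yield} at $G$ to be
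\[
\sup\{u\in[0,1]:\Prob_G(R\ge um)\to1\}.
\]
We ask for probability tending to one because expected counts can be inflated by randomization, for example by rejecting everything with probability $q$; see \citet{NW}.

Theorem~\ref{thm-fdr} bounds the FDR of our procedure, Theorem~\ref{thm-power} gives its yield, and Theorem~\ref{thm-lower} shows that this yield cannot be improved.

\begin{theorem}\label{thm-fdr}
Under (A1) and (A2), for every $m\geq1$, $n\ge12$ and all error variances,
\[
\FDR\le q+c_K/\omega^2,
\]
where $c_K$ depends only on $K$.
\end{theorem}

The procedure is therefore valid whenever $\omega\to\infty$. If $K$ is known and $\omega^2>c_K/q$, running it at level $q-c_K/\omega^2$ gives $\FDR\le q$ in finite samples.

\begin{theorem}\label{thm-power}
Assume (A1)--(A3) and let $L,\omega\to\infty$. If $m/(\omega^2n^{2k})\to\infty$ and $\ell_k\not\equiv q$, the procedure has yield at least $\rho_k$, and it makes at least $(1-q)\rho_km-o_P(m)$ true discoveries. If the growth condition holds for every $k$ and $\ell_\infty\not\equiv q$, the same is true with $\rho_\infty$.
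\end{theorem}

\begin{theorem}\label{thm-lower}
Assume (A1)--(A3). Consider any valid procedure, which may be randomized and may know the error variances. Its yield is at most $\rho_\infty$. If $m=O(n^{2k+2})$ for an integer $k\ge0$, its yield is at most $\rho_k$. If $m=o(n^2)$, then $\limsup\Prob_G(R\ge um)\le q$ for every $u>0$.
\end{theorem}

Since $\omega$ may diverge arbitrarily slowly, the two theorems match throughout the range $n^{2k}\ll m=O(n^{2k+2})$. When $C=0$ we have $\lambda_1=\lambda_\infty$, which gives the following answer to our question. (If $m/n^2\not\to\infty$, apply Theorem~\ref{thm-lower} along a subsequence.)

\begin{corollary}\label{cor}
Assume (A1)--(A3), $C=0$ and $\ell_\infty\not\equiv q$. The largest yield of a valid procedure is the oracle fraction $\rho_\infty$ if $m/n^2\to\infty$, and is zero otherwise.
\end{corollary}

\begin{theorem}\label{thm-ext}
In (i) and (ii), use the corresponding version of the procedure, and define validity over the stated class of priors.
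\begin{enumerate}
\item[(i)] Under (A1)--(A3) and (B1), Theorem~\ref{thm-fdr} holds. If $L,\omega\to\infty$, $m/(\omega^2n)\to\infty$ and $\ell_\infty\not\equiv q$, the yield is $\rho_\infty$. If $m=O(n)$, every valid procedure has yield zero.
\item[(ii)] Under (A2) and (B2), Theorems~\ref{thm-fdr} and~\ref{thm-power} and Corollary~\ref{cor} hold.
\item[(iii)] Under \eqref{large}, all of the preceding results hold with $n\varsigma^2$ in place of $n$ in the growth conditions on $m$, for the rescaled procedure described in the proof.
\end{enumerate}
\end{theorem}

\begin{rem}
The priors used for the lower bounds have the same law of $(A,S,\Gamma)$ as $G$. The thresholds therefore persist when that law is known, even when it is known that there are no direct effects.
\end{rem}

\begin{rem}
An assumption such as (A1) is unavoidable. Replacing $(B,\Gamma)$ by $(0,T)$, with $(A,S)$ unchanged, makes every hypothesis null and leaves the law of the data unchanged. This moves $\Gamma$ only by $\epsilon\Delta$, so the independence must be accurate. Our results also use Gaussian errors and independent triplets. The tolerances $\eta_d$ are conservative, and we have not evaluated the procedure numerically.
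\end{rem}

\section{Supplementary Materials}
We use two standard facts.

\medskip\noindent\textbf{(F1)} Let $\mu$ be a finite measure on $\mathbb R^p$ with $\int e^{c\|x\|}d\mu<\infty$ for some $c>0$. Then polynomials are dense in $L^2(\mu)$. Moreover, positive measures whose moments all converge to those of $\mu$ converge weakly to $\mu$.

\noindent\textbf{(F2)} For each $n$, take $m$ i.i.d.\ variables in $[0,1]$ that converge in law to $\ell_k(Z)$. Then the sum of the $\lceil um\rceil$ smallest, divided by $m$, converges in probability to $\Psi_k(u)$.

\subsection{Properties of the Step-Up Procedure}
\begin{proposition}\label{prop-lik}
Let $D_i=(\mathbf M_i/\hat\sigma_{i,a},\mathbf Y_i/\hat\sigma_{i,b})$. Then $\Prob_G(\Delta_i=0\mid D_1,\ldots,D_m)=\mathrm{lfdr}_n(z_i;G)$. The $z_i$ are i.i.d.\ and converge in law to $Z$.
\end{proposition}
\begin{proof}
By scale invariance take $\sigma_a=\sigma_b=1$, and write $g_1=\hat\sigma_a$, $g_2=\hat\sigma_b$. Model \eqref{sem} reads $\mathbf M=\epsilon A\mathbf X+\mathbf e$ and $\mathbf Y=\epsilon T\mathbf X+\epsilon S\mathbf e+\tilde{\mathbf e}$. Decompose $\|\mathbf e\|^2+\|\tilde{\mathbf e}\|^2$ along $\mathbf X$, along the residual of $\mathbf M$, and along their orthogonal complement. This shows that the density of $(\mathbf M,\mathbf Y)$ given $\Theta$ is
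\begin{equation}\label{dens}
(2\pi)^{-n}e^{-n(g_1^2+g_2^2)/2}f(z,g_1,g_2\mid V).
\end{equation}
By homogeneity, Lebesgue measure factorizes as $g_1^{n-1}g_2^{n-1}dg_1\,dg_2$ times a measure on $D$. Since $z$ is a function of $D$, integrating out $(g_1,g_2)$ shows that the likelihood of $D$ is proportional to $p_n(z\mid V)$. Bayes' rule gives the first claim.

For the second, there are independent standard normal variables $Z_1,Z_2,Z_3$ such that
\[
z=\big((A+Z_1)/g_1,\ (g_1S+Z_2)/g_2,\ (T+\epsilon SZ_1+Z_3)/g_2\big),
\]
and $g_1,g_2\to1$ in probability.
\end{proof}

\begin{lemma}\label{lem-cover}
Under (A1) and (A2), $\Prob_G(G\notin\mathcal C)\le c_K/\omega^2$.
\end{lemma}
\begin{proof}
Take $\sigma_a=\sigma_b=1$ and condition on $\Theta$. Within a block, $R_1\sim\chi_{h-1}$ is independent of $\bar M$, and $R_2\sim\chi_{h-2}$ is independent of $(\bar Y,\tilde\beta,R_1)$. Given $R_1$, we have $\tilde\beta R_1\sim N(\epsilon SR_1,1)$. Hence $\hat A,\hat S,\hat T$ are unbiased for $A,S,T$.

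We have $\E\chi_j^{-2}=1/(j-2)$, and Jensen's inequality gives $(\E\chi_j^{-1})^2\ge1/j$ and $(\E\chi_j)^2\ge j-2$. Since $h\ge6$ and $n/h\le2d$, each of the three estimates has second moment at most $8d(1+\|V\|^2)\le8d(1+\|\Theta\|)^4$. The blocks are conditionally independent, so $\hat\nu_{rsv}$ is unbiased and
\[
m\operatorname{Var}(\hat\nu_{rsv})\le(8d)^d\,G[(1+\|\Theta\|)^{4d}]\le2e^{1/K}(8d)^d(4d)!\,K^{4d}.
\]

By (A1), $\nu_2G[A^rQ]=\nu_rG[A^2Q]$ for $r\ge1$. At $G'=G$, the expression in \eqref{c2} is therefore
\[
(\hat\nu_2-\nu_2)G[A^rQ]-(\hat\nu_r-\nu_r)G[A^2Q].
\]
So at $G'=G$, the left side of each constraint of degree $d$ has second moment at most $(2d)^{cd}/m$, where $c$ depends only on $K$. There are at most $2(d+1)^3$ such constraints. Chebyshev's inequality gives the claim with $c_K=\sum_{d\ge1}2(d+1)^3(2d)^{cd}e^{-2d^2}<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-fdr}]
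The block estimates are scale invariant, so $\mathcal C$ and the rejection set are functions of $D_1,\ldots,D_m$. On $\{G\in\mathcal C\}$ we have $\mathrm{lfdr}_n(z_i;G)\le\widehat{\mathrm{lfdr}}_i$ for all $i$. On that event, by Proposition~\ref{prop-lik}, the conditional mean of the false discovery proportion is
\[
\frac1{R\vee1}\sum_{i\text{ rejected}}\mathrm{lfdr}_n(z_i;G)\le q .
\]
Lemma~\ref{lem-cover} bounds the probability of the complement.
\end{proof}

\subsection{Attainability}
Let $\mathcal U_n$ be the union of the sets $\mathcal C$ over all arrays $(\hat\nu_{rsv})$ with $|\hat\nu_{rsv}-\nu_{rsv}|\le\eta_{r+s+v}$. This set is not random, and $G\in\mathcal C$ implies $\mathcal C\subset\mathcal U_n$.

\begin{lemma}\label{lem-mom}
Assume (A1)--(A3), $L\to\infty$, and $\omega/\sqrt m=o(\epsilon^J)$ for an integer $J\ge0$. If $G_n\in\mathcal U_n$, then for $0\le j\le J$,
\begin{equation}\label{momconv}
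G_n[A^rS^sT^v\Delta^j]\to G[A^rS^s\Gamma^v\Delta^j]\qquad\text{for all } r,s,v\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\hat\nu$ be an array associated with $G_n$. Each fixed constraint is eventually in force, with tolerance $o(\epsilon^J)$. The case $j=0$ follows from \eqref{c1}.

Put $x(Q)=G[Q\mid A\ne0]$ and $x_n(Q)=G_n[A^2Q]/\hat\nu_2$, noting that $\hat\nu_2\to\nu_2>0$. By (A1) and \eqref{c2}, for $r\ge1$,
\begin{equation}\label{factor}
G[A^rQ]=\nu_r\,x(Q),\qquad G_n[A^rQ]=\hat\nu_r\,x_n(Q)+o(\epsilon^J).
\end{equation}
Fix $s$ and $v$. For $0\le l\le v$ let $y_l=\binom vl\epsilon^l x(B^lS^s\Gamma^{v-l})$, and define $\hat y_l$ in the same way from $x_n$. Expanding $T^v$ in \eqref{c1} and using \eqref{factor} gives
\begin{equation}\label{hankel}
\sum_{l=0}^v\hat\nu_{r+l}\,\hat y_l=\sum_{l=0}^v\nu_{r+l}\,y_l+o(\epsilon^J),\qquad r=2,\ldots,v+2 .
\end{equation}
The matrix $H=(\nu_{r+l})$ has quadratic form $G[A^2(\sum_lw_lA^l)^2]$, so it is positive definite by (A3). Its estimate satisfies $\hat H-H=o(\epsilon^J)$, and $y$ is bounded. Thus $\hat H(\hat y-y)=o(\epsilon^J)$, and so $\hat y-y=o(\epsilon^J)$.

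Since $s$ and $v$ were arbitrary, every monomial $Q$ of degree $l$ in $B$ satisfies
\begin{equation}\label{rate}
x_n(Q)-x(Q)=o(\epsilon^{J-l}),\qquad G_n[A^rQ]-G[A^rQ]=o(\epsilon^{J-l})\quad(r\ge1).
\end{equation}
This includes $l>J$. For $1\le j\le J$, write
\[
A^rS^sT^v\Delta^j=\sum_{l=0}^v\binom vl\epsilon^lA^{r+j+l}B^{j+l}S^s\Gamma^{v-l}.
\]
By \eqref{rate}, the means of each term under $G_n$ and $G$ differ by $o(\epsilon^{J-j})=o(1)$. Under $G$, the terms with $l\ge1$ have means tending to zero.
\end{proof}

\begin{lemma}\label{lem-upper}
Assume (A2). If \eqref{momconv} holds for $0\le j\le2k$ and $z_n\to z$, then
\[
\limsup\,\mathrm{lfdr}_n(z_n;G_n)\le\ell_k(z).
\]
Moreover, $\ell_k\downarrow\ell_\infty$ pointwise as $k\to\infty$.
\end{lemma}
\begin{proof}
For polynomials $w_1,\ldots,w_k$ on $\mathbb R^3$, put $\Pi(V,\Delta)=1+\sum_{j=1}^kw_j(V)\Delta^j$. Then $\one\{\Delta=0\}\le\Pi^2$. Let $\mu_n$ be the image of $\Pi(V,\Delta)^2dG_n$ under $V$, and $\mu$ the image of $\Pi(V^0,\Delta)^2dG$ under $V^0$. By \eqref{momconv}, all moments of $\mu_n$ converge to those of $\mu$. By (A2) and (F1), $\mu_n\to\mu$ weakly.

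The functions $p_n(z_n\mid\cdot)$ are bounded by one and converge locally uniformly to $e^{-\|z-\cdot\|^2/2}$. Their integrals against $\mu_n$ therefore converge. The choice $\Pi=1$ handles the denominator of the local FDR, and we obtain
\[
\limsup\,\mathrm{lfdr}_n(z_n;G_n)\le\E[\Pi(V^0,\Delta)^2\mid Z=z].
\]
This bound extends to bounded measurable $w_j$. Indeed, by (F1) they can be approximated by polynomials in $L^2$ of the image of $(1+\Delta^{2k})dG$ under $V^0$, and then $\Pi$ converges in $L^2(G)$.

Now enumerate $\mathbb Q^k$, starting with zero, and let $w(V^0)$ be the best of the first $N$ vectors in \eqref{lambda}. The resulting conditional mean square is at most one and decreases to $\lambda_k(V^0)$ as $N\to\infty$. This proves the first claim.

Given $V^0$, the law $F$ of $\Delta=AB$ almost surely has an exponential moment. By (F1), polynomials approximate $\one_{\{0\}}$ in $L^2(F+\delta_0)$. Dividing them by their values at zero shows that $\lambda_k\downarrow F(\{0\})=\lambda_\infty$. Dominated convergence gives the second claim.
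\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-power}]
The growth condition says that $\omega/\sqrt m=o(\epsilon^{2k})$. Lemmas~\ref{lem-mom} and~\ref{lem-upper} apply along every subsequence, and $\ell_k$ is continuous. Hence
\[
\sup_{G'\in\mathcal U_n}\big(\mathrm{lfdr}_n(z;G')-\ell_k(z)\big)_+\to0
\]
uniformly on compact sets of $z$. By Lemma~\ref{lem-cover} and the tightness of the $z_i$,
\[
\frac1m\sum_{i=1}^m\big(\widehat{\mathrm{lfdr}}_i-\ell_k(z_i)\big)_+\to0\quad\text{in probability}.
\]
By (F2), the $\lceil um\rceil$ smallest $\widehat{\mathrm{lfdr}}_i$ sum to at most $m\{\Psi_k(u)+o_P(1)\}$. Consequently
\begin{equation}\label{suff}
\Psi_k(u)<qu\quad\Longrightarrow\quad\Prob_G(R\ge um)\to1 .
\end{equation}

The convex function $\Psi_k(u)-qu$ is nonpositive on $[0,\rho_k]$. If it vanished at an interior point, it would vanish on the whole interval, and $\ell_k(Z)$ would have an atom at $q$. But $\ell_k$ is real analytic, being a ratio of Gaussian convolutions, and $Z$ has a density. An atom would thus force $\ell_k\equiv q$. So \eqref{suff} applies to every $u\in(0,\rho_k)$.

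In the same way, $\Psi_\infty(u)<qu$ for $u\in(0,\rho_\infty)$ if $\ell_\infty\not\equiv q$. Lemma~\ref{lem-upper} gives $\Psi_k\to\Psi_\infty$, so \eqref{suff} applies for some finite $k$.

Finally, the null indicators are independent given $D_1,\ldots,D_m$. On $\{G\in\mathcal C\}$, the number of false rejections has conditional mean at most $qR$ and conditional variance at most $m$. This gives the statement about true discoveries.
\end{proof}

\subsection{Lower Bounds}
\begin{lemma}\label{lem-oracle}
For any fixed prior $G$, any procedure and any $u\in(0,1]$,
\[
\FDR_G\ge\Prob_G(R\ge um)\,\Psi_\infty(u)/u-o(1).
\]
\end{lemma}
\begin{proof}
By \eqref{dens}, the posterior null probability of a triplet given the raw data is
\[
G[\one\{\Delta=0\}f(z,g_1,g_2\mid V)]\,/\,G[f(z,g_1,g_2\mid V)],
\]
where $g_1=\hat\sigma_a/\sigma_a$ and $g_2=\hat\sigma_b/\sigma_b$. This is continuous in $(z,g_1,g_2,\epsilon)$ and equals $\ell_\infty(z)$ at $g_1=g_2=1$, $\epsilon=0$. These probabilities are therefore i.i.d.\ and converge in law to $\ell_\infty(Z)$. On $\{R\ge um\}$, the conditional mean of the false discovery proportion is at least the average of the $\lceil um\rceil$ smallest of them. Apply (F2).
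\end{proof}

\begin{lemma}\label{lem-lf}
Assume (A1)--(A3), and fix $k\ge0$ and $\delta\in(0,1)$. There is a prior $G'$ satisfying (A1)--(A3), with the same law of $V^0$ as $G$, such that
\begin{equation}\label{atom}
\E\big(\lambda_k(V^0)-G'(\Delta=0\mid V^0)\big)_+\le2\delta .
\end{equation}
If $m=O(\epsilon^{-4k-4})$, then $\Prob_G(E_n)\to1$ implies $\Prob_{G'}(E_n)\to1$ for all events $E_n$ determined by the data and independent randomization. If $m=o(\epsilon^{-4k-4})$, the total variation distance between the two laws of the data tends to zero.
\end{lemma}
\begin{proof}
\textbf{Step 1: Moving mass to the null.}
For a finite measure $F$ on $\mathbb R$, let
\[
\Lambda(F)=\inf\{F[P^2]:\deg P\le k,\ P(0)=1\}.
\]
Put $W=(S,\Gamma)$, and let $F_W$ be the law of $B$ given $W$ and $A\ne0$. By (A1), $\lambda_k(V^0)=\Lambda(F_W)$ on $\{A\ne0\}$. We alter only the kernel $F_W$, which preserves (A1), (A3) and the law of $V^0$.

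If $F_W$ has at most $k$ support points, some admissible $P$ vanishes at all the nonzero ones. Then $\Lambda(F_W)=F_W(\{0\})$, and we make no change.

Otherwise, let $F$ be the restriction of $F_W$ to $[-h_0,h_0]$, and suppose that it has at least $k+1$ support points. Define the linear functional
\[
\mathcal L(P)=F[P]-(1-\delta)\Lambda(F)P(0).
\]
For nonzero $P$ of degree at most $k$, we have $\mathcal L(P^2)\ge\delta F[P^2]>0$. So $\langle P_1,P_2\rangle=\mathcal L(P_1P_2)$ is an inner product on these polynomials. Let $\mathsf J$ be the symmetric operator with $\langle\mathsf JP_1,P_2\rangle=\mathcal L(xP_1P_2)$. Since $\mathsf J^j1=x^j$ for $j\le k$, the spectral measure $F^\circ$ of $\mathsf J$ at the vector $1$ has moments $\mathcal L(x^j)$ for $0\le j\le2k+1$. This is Gauss quadrature in the form of \citet{GW}. The positive measure
\[
F'=F^\circ+(1-\delta)\Lambda(F)\,\delta_0
\]
thus has finite support and the same moments as $F$ of orders $0,\ldots,2k+1$. It depends continuously on these moments, and hence measurably on $W$.

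Fix $h_1\ge h_0$. Replace the part $F$ of $F_W$ by $F'$ whenever $F'$ is defined and supported in $[-h_1,h_1]$. This defines $G'$. The new values of $B$ are bounded, so (A2) holds.

When the matrix $(F[x^{i+j}])_{i,j=0}^k$ is positive definite, $1/\Lambda(F)$ is the top left entry of its inverse. Therefore $\Lambda(F)\to\Lambda(F_W)$ as $h_0\to\infty$. Choosing $h_0$ and then $h_1$ large gives \eqref{atom} by dominated convergence.

\textbf{Step 2: Comparing the laws of the data.}
Let $G_n'$ be the prior that makes the replacement only when $\epsilon h_1|A|\le1$. The laws of the data under $G'$ and $G_n'$ differ in total variation by at most $m\,G(\epsilon h_1|A|>1)$. This tends to zero by (A2).

We next bound the $\chi^2$ divergence of one triplet under $G'_n$ from one under $G$. Revealing $V^0$ can only increase it. Given $V^0$, the vector $\mathbf M$ and the part of $\mathbf Y$ orthogonal to $\mathbf X$ are independent of $B$. Given these as well, the remaining coordinate $\mathbf X'\mathbf Y/(\sqrt n\sigma_b)$ is a known shift of $\epsilon AB+N(0,1)$. Write $\phi_F(y)=\int\phi(y-\epsilon Ax)F(dx)$, with $\phi$ the standard normal density. Where a replacement was made, the conditional divergence is at most $\int(\phi_{F'}-\phi_F)^2/\phi_F$. Elsewhere it is zero.

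Let $w\le1$ be the mass of $F$ and $\bar x$ the mean of $F/w$. On both supports, $|\epsilon A(x-\bar x)|\le2\epsilon h_1|A|\le2$. Jensen's inequality gives $\phi_F(y)\ge we^{-2}\phi(y-\epsilon A\bar x)$. Expanding in Hermite polynomials about $\epsilon A\bar x$ and using the matched moments, we get
\[
\int\frac{(\phi_{F'}-\phi_F)^2}{\phi_F}
\le\frac{e^2}{w}\sum_{j\ge2k+2}\frac{(\epsilon A)^{2j}\big\{(F'-F)[(x-\bar x)^j]\big\}^2}{j!}
\le4e^6(\epsilon h_1|A|)^{4k+4}.
\]
The divergence for one triplet is thus $O(\epsilon^{4k+4})$. The likelihood ratio of all $m$ triplets has second moment at most $\exp\{O(m\epsilon^{4k+4})\}$ under $\Prob_G$. Both claims follow from the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-lower}]
Suppose that $\Prob_G(R\ge um)\to1$ for some $u>0$. Lemma~\ref{lem-oracle} and validity give $\Psi_\infty(u)\le qu$, so $u\le\rho_\infty$.

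Now let $m=O(n^{2k+2})$. Take $G'$ from Lemma~\ref{lem-lf}, and mark its quantities with a prime. Then $\Prob_{G'}(R\ge um)\to1$, so validity at $G'$ gives $\Psi'_\infty(u)\le qu$. The pair $(V^0,Z)$ has the same law under both priors. By \eqref{atom} and Jensen's inequality, $\E(\ell_k(Z)-\ell'_\infty(Z))_+\le2\delta$. Hence
\[
\Psi_k(u)\le\Psi'_\infty(u)+2\delta\le qu+2\delta .
\]
Letting $\delta\to0$ gives $u\le\rho_k$.

For the last claim take $k=0$, so that $\Psi'_\infty(u)\ge u-2\delta$ for every $u$. When $m=o(n^2)$, the total variation distance tends to zero, and Lemma~\ref{lem-oracle} gives $q\ge(1-2\delta/u)\limsup\Prob_G(R\ge um)$. Let $\delta\to0$.
\end{proof}

\subsection{Proofs for the Extensions}
\begin{proof}[Proof of Theorem~\ref{thm-ext}]
In (i) and (ii) the true prior satisfies the added restrictions, so the proofs of Lemma~\ref{lem-cover} and Theorem~\ref{thm-fdr} apply. We define $\mathcal U_n$ from the modified sets $\mathcal C$. Beyond Lemma~\ref{lem-cover}, the proof of Theorem~\ref{thm-power} uses (A1) and (A3) only through \eqref{momconv}.

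\textbf{Part (i).}
Let $G_n\in\mathcal U_n$, and apply \eqref{rate} with $J=1$. Since $G_n$ satisfies \eqref{indep},
\[
x_n(Q)=G_n[Q\mid A\ne0]\;G_n[A^2]/\hat\nu_2,
\]
and the last ratio tends to one. So, given $A\ne0$, all moments of $(B,S,\Gamma)$ of degree at most one in $B$ converge to those under $G$. The same is then true of all joint cumulants containing at most one copy of $B$.

Under (B1), consider the cumulant with $j\ge1$ copies of $B$, $s$ of $S=B+C$, and $v$ of $\Gamma$. By multilinearity it equals the $(j+s)$th cumulant of $B$ if $v=0$, and zero otherwise. It is therefore unchanged when all but one copy of $B$ are replaced by $S$. This holds under both $G_n$ and $G$, so all conditional cumulants converge, and hence all conditional moments. Thus $G_n[A^rQ]\to G[A^rQ]$ for every $Q$ and $r\ge1$, and \eqref{momconv} holds for every $j$. The proof of Theorem~\ref{thm-power} gives yield at least $\rho_\infty$, and Lemma~\ref{lem-oracle} gives the reverse inequality.

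For the lower bound, obtain $G'$ from $G$ by setting $B=0$ and keeping $V^0$. This prior belongs to the class. Let $G_n'$ make the change only when $\epsilon|\Delta|\le1$. If $m=O(\epsilon^{-2})$, the laws of the data under $G'$ and $G'_n$ differ in total variation by at most $m\epsilon^4G[\Delta^4]\to0$. By joint convexity, the $\chi^2$ divergence of one triplet under $G'_n$ from one under $G$ is at most
\[
G\big[(e^{\epsilon^2\Delta^2}-1)\one\{\epsilon|\Delta|\le1\}\big]\le2\epsilon^2G[\Delta^2]=O(1/m).
\]
As in Lemma~\ref{lem-lf}, positive yield at $G$ would imply $\Prob_{G'}(R>0)\to1$. All hypotheses are null under $G'$, so this contradicts validity.

\textbf{Part (ii).}
Let $\phi_l$ be normal densities with distinct parameters, and let $P_l$ be polynomials. Suppose that $\sum_lP_l\phi_l$ is orthogonal to $x^r$ for all $r\ge1$. Then $x\sum_lP_l\phi_l$ has an entire Fourier transform with all derivatives zero at the origin, so it vanishes. Comparing growth as $x\to+\infty$ shows that every $P_l$ is zero. Consequently, for polynomials of bounded degree, the linear map
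\begin{equation}\label{inj}
(P_l)_l\longmapsto\Big(\int x^r\sum_lP_l(x)\phi_l(x)\,dx\Big)_{1\le r\le r_0}
\end{equation}
is injective for some finite $r_0$.

Let $G_n\in\mathcal U_n$ and $\omega/\sqrt m=o(\epsilon^J)$. The class probabilities, means and variances $(\pi_l,\mu_l,\kappa_l)_{l\ge1}$ of $G_n$ range over a compact set. Any limit point reproduces all moments of $A$ under $G$. By the previous paragraph, it equals the true parameter up to relabeling. The derivatives of $\pi_l\phi_l$ in its three parameters form a basis for the quadratic multiples of $\phi_l$. By \eqref{inj}, the map from the parameters to finitely many moments has an injective differential at the truth. The parameter error is therefore $o(\epsilon^J)$.

Under (B2), for $r\ge1$,
\[
G[A^rS^sT^v]=\sum_{l=1}^{d_1}\sum_{j=0}^v\Big(\int x^{r+j}\phi_l(x)\,dx\Big)\,y_{lj},
\qquad y_{lj}=\binom vj\epsilon^jG[B^jS^s\Gamma^{v-j}\one\{\xi=l\}],
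\]
and likewise for $G_n$. For $1\le r\le r_0$, the coefficient matrix has full column rank by \eqref{inj}, and its counterpart for $G_n$ differs from it by $o(\epsilon^J)$. Inverting as in \eqref{hankel} shows that each $y_{lj}$ has error $o(\epsilon^J)$. This gives the second statement of \eqref{rate}, and hence \eqref{momconv}.

For the lower bound in Corollary~\ref{cor}, repeat the proof of Lemma~\ref{lem-lf} with $k=0$ and $W=(\xi,S,\Gamma)$, revealing $\xi$ along with $V^0$. The resulting prior satisfies (B2), and the proof of Theorem~\ref{thm-lower} applies.

\textbf{Part (iii).}
Set $\epsilon=1/(\varsigma\sqrt n)$ and $T=\Gamma+\epsilon\Delta$, and divide $t$ and $\hat T$ by $\varsigma$. After integrating out $\zeta$,
\[
\mathbf X'\mathbf Y/(\varsigma\sqrt n\,\sigma_b)=T+\epsilon SZ_1+N(0,1).
\]
So \eqref{dens} holds up to a constant factor, and Proposition~\ref{prop-lik} is unchanged.

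Given $\Theta$ and $\zeta$, the blocks are independent and $\hat T$ is unbiased for $T+\vartheta\zeta$, where $\vartheta=(1-\varsigma^{-2})^{1/2}\le1$. In the product defining $\hat\nu_{rsv}$, add $\sqrt{-1}\,\vartheta\zeta'$ to each factor $\hat T$, and integrate over one common standard normal variable $\zeta'$. The result is real. It is unbiased because $\E(\zeta+\sqrt{-1}\,\zeta')^j=0$ for $j\ge1$. Each factor has conditional mean squared modulus at most a constant times $d(1+\|\Theta\|+|\zeta|+|\zeta'|)^4$. The bound $(2d)^{cd}/m$ in Lemma~\ref{lem-cover} therefore persists. In all the remaining arguments, the growth conditions on $m$ enter only through $\epsilon^{-2}=n\varsigma^2$.
\end{proof}

\end{document}
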